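# Least squares is uniformly inefficient in shape restricted regression, and Bernstein priors improve on it

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider regression under a restriction on the signs of a derivative of any order. This covers convex, unimodal, sigmoidal and multiply monotone regression. For every such restriction we construct an estimator whose mean squared error is at most $1-c$ times that of the least squares estimator, at all functions of the given shape at once, up to a term of order $(\log n)/n$ for functions of bounded range. The constant $c>0$ depends only on the shape. For convex regression and its analogues of every order, the extra term is absent when $n$ is large. The same bounds are attained by the posterior mean under a prior on Bernstein polynomials. In particular, least squares is not asymptotically minimax, even where it has the minimax rate.

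## 1. Introduction

Dose response curves, cost functions and gene expression profiles are often known to be monotone, convex, sigmoidal or unimodal. Since Hildreth [15] and Brunk [4], the reference estimator for such a curve has been the restricted least squares estimator (LSE). It needs no tuning, and it attains the minimax rate, in some cases up to logarithms. See Zhang [25] for monotone regression, [2, 6, 13] for convex regression, Chatterjee and Lafferty [7] for unimodal regression, and Feng et al. [11] for sigmoidal regression. Rates at individual signals are studied by Shang [22]. Smooth competitors, such as those of Mammen [17] and Dette, Neumeyer and Pilz [10], converge faster when the curve has additional derivatives.

Chang, Chien, Hsiung, Wen and Wu [5] proposed a Bayesian competitor. A *Bernstein prior* is a distribution on the order $N$ and the coefficients $b=(b_0,\dots,b_N)$ of

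$$F_b(t)=\sum_{i=0}^N b_i\binom Ni t^i(1-t)^{N-i},\qquad 0\le t\le1 .$$

They observed that a sign pattern in the differences of $b$ passes to the derivatives of $F_b$, so that one construction serves many shapes. They proved that these priors have large support, and they assessed the posterior mean by simulation. Their aim was an estimate that is both smooth and efficient. This raises a basic question: when nothing is assumed except the shape, can such an estimate be more efficient than least squares?

Earlier comparisons leave room for either answer. Admissible estimators of a normal mean are generalized Bayes, hence analytic in the data (Sacks [21], Brown [3]). The LSE is therefore inadmissible, and Shao and Strawderman [23] found improvements for a single positive mean. These results do not say whether the gain survives as $n\to\infty$. Stein shrinkage on cones [1] gains little far from its target, and the improvement of Gao, Han and Zhang [12] concerns piecewise constant signals. Hartigan's Bayes estimator [14] is compared with the unrestricted estimator. The rate suboptimality found by Kur et al. [16] requires several covariates. In the other direction, Chatterjee [8] showed that the LSE on a convex set cannot be uniformly beaten by more than a universal factor; see also [9].

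This paper shows that a fixed fraction of the risk of the LSE can be removed, for every shape described by a sign pattern of differences. To our knowledge this is new already for convex and for unimodal regression. The gain is uniform in the regression function, so it is not superefficiency. It is also present for restrictions of high order, where the fitted curve is already smooth.

The proof uses the way the fit depends on the data. Along certain local directions the fit is exactly constant on a half-line and then starts to move. We call such a direction a hinge. Each hinge allows a fixed reduction of risk, and the number of hinges is at least proportional to the degrees of freedom. The count comes from the geometry of sign changes, which also underlies the Bernstein priors. It requires no formula for the risk of the LSE.

Section 2 defines the shape classes, states the main theorem and develops their geometry. Section 3 gives the algorithms and proves the theorem. Section 4 treats Bernstein priors, and Section 5 is a discussion.

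## 2. The shape classes

### 2.1. Shape restricted regression

We observe

$$Y_i=\theta_i+\sigma Z_i,\qquad \theta_i=F(X_i),\qquad X_i=\frac{i-1}{n-1},\qquad i=1,\dots,n,$$

where the $Z_i$ are independent standard normal variables and $\sigma$ is known. The risk of an estimator is $R(\tilde\theta,\theta)=E\|\tilde\theta-\theta\|^2$, which is $n$ times its mean squared error. Write $V(\theta)=\max_i\theta_i-\min_i\theta_i$ and $\Delta f_x=f_{x+1}-f_x$.

Fix integers $r\ge1$, $q\ge0$, $n>2r$, and a closed convex cone $\mathcal E\subset\mathbb R^{2r}$ of end conditions. For $s\in\{-1,1\}^{n-r}$ let

$$K_s=\{f\in\mathbb R^n:\ s_x\Delta^rf_x\ge0\ \text{ for } 1\le x\le n-r,\quad (f_1,\dots,f_r,f_{n-r+1},\dots,f_n)\in\mathcal E\}.$$

A *shape class* is a union $S=\bigcup_{s\in\Sigma}K_s$ in which each $s\in\Sigma$ has at most $q$ sign changes. Thus $|\Sigma|\le2n^q$. The LSE $\hat\theta$ is any measurable choice of a point of $S$ nearest to $Y$. Some examples follow.

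| Shape | $r$ | Signs | End conditions |
|---|---|---|---|
| $r$-convex (increasing if $r=1$, convex if $r=2$) | any | $+$ | none |
| increasing convex | 2 | $+$ | $f_1\le f_2$ |
| unimodal concave | 2 | $-$ | $f_1\le f_2,\ f_{n-1}\ge f_n$ |
| unimodal | 1 | $+$, then $-$ | none |
| zero initially, then unimodal | 1 | $+$, then $-$ | $f_1=0$ |
| sigmoidal | 2 | $+$, then $-$ | $f_1\le f_2,\ f_{n-1}\le f_n$ |

Unless a further dependence is indicated, $c$ and $C$ denote positive constants that depend only on $r$ and $q$.

**Theorem 1.** *(i) (Any shape) For every shape class $S$ there is an estimator $\tilde\theta$ such that*

$$R(\tilde\theta,\theta)\le(1-c)\,R(\hat\theta,\theta)+C\{\sigma^2\log n+\sigma V(\theta)\}\qquad\text{for all }\theta\in S. \tag{2.1}$$

*(ii) ($r$-convex) For the $r$-convex class, $\tilde\theta$ can be taken with values in $S$ and with $R(\tilde\theta,\theta)\le R(\hat\theta,\theta)$ for all $\theta\in S$. Moreover,*

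$$R(\tilde\theta,\theta)\le(1-c)\,R(\hat\theta,\theta)\qquad\text{whenever }\theta\in S\text{ and }1+V(\theta)/\sigma\le c\log n. \tag{2.2}$$

The estimator does not use $V(\theta)$. In the examples, the minimax risk over bounded functions is at least of order $n^{1/(2r+1)}$, so the last term of (2.1) is negligible in comparison.

Some restriction on $\theta$ is needed in (2.2). The $r$-convex cone contains arbitrarily large balls, so its minimax risk is $n\sigma^2$, while $R(\hat\theta,\theta)\le n\sigma^2$. Also, $1-c$ cannot in general be replaced by a factor tending to zero, because the monotone and convex LSEs attain the minimax rate [6, 25].

### 2.2. Geometry of sign changes

Vectors are extended by zero to $\mathbb Z$ when convenient, and $\delta_y$ is the unit vector at $y$. For a real interval $J=(u,v]$, we write $|J|=v-u$ and let $kJ$ be the concentric interval of length $k|J|$. Sums, maxima and the total variation $\mathrm{TV}_J$ refer to the integer points of $J$. Without a subscript, $\mathrm{TV}$ is taken over $\mathbb Z$. Zeros are ignored when sign changes are counted.

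We use two classical facts.

**(F1)** When a node is deleted from an increasing list, the $j$th divided difference of order $k$ over consecutive nodes becomes a convex combination of the former $j$th and $(j+1)$th. Hence a divided difference of $g$ at integer nodes is a convex combination of values of $\Delta^kg/k!$. Also, the sequence of consecutive divided differences has no more sign changes than $\Delta^kg$ has on the range of the nodes.

**(F2)** A sequence has at most one more sign change than its first difference. Hence, if $\Delta^rg$ has at most $r$ sign changes on an interval, then $g$ has at most $2r$ monotone pieces there. Its variation on any subinterval is then at most $4r$ times its largest absolute value on that subinterval.

For integers $\mathbf x=(x_0<\dots<x_r)$ put

$$\nu^{\mathbf x}=(x_r-x_0)\sum_{j=0}^r\frac{\delta_{x_j}}{\prod_{k\ne j}(x_j-x_k)} .$$

Its entries alternate in sign. Up to a multiple, it is the only vector on these nodes that is orthogonal to the polynomials of degree less than $r$.

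**Proposition 1.** *(i) (Bumps) There is a sequence $h^{\mathbf x}$ supported in $(x_0,x_r]$ with $\Delta^rh^{\mathbf x}=\nu^{\mathbf x}$, $|h^{\mathbf x}|\le1$ and $\mathrm{TV}(h^{\mathbf x})\le4r$.*

*(ii) (No spikes) If $\ell=|J|\ge2r$ and $\Delta^rg$ has at most $r-1$ sign changes on $3J$, then*

$$\max_J|g|+\mathrm{TV}_J(g)\le C\ell^{-1}\sum_{3J}|g_i| .$$

*Proof.* (i) The sequence $g^x_i=\binom{i-x-1}{r-1}1\{i>x\}$ satisfies $\Delta^rg^x=\delta_x$. Put $h^{\mathbf x}=\sum_x\nu^{\mathbf x}_xg^x$. This vanishes for $i\le x_0$. It also vanishes for $i>x_r$, where $g^x_i$ is a polynomial in $x$ of degree $r-1$ on the nodes.

By the recursion for divided differences, $h_i^{\mathbf x}$ is the difference of two divided differences of order $r-1$ of the map $x\mapsto g_i^x$. The $(r-1)$th differences of this map take only the values $0$ and $(-1)^{r-1}$. So (F1) gives $|h^{\mathbf x}|\le1$, and (F2) gives the bound on the variation.

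(ii) Let $A=\ell^{-1}\sum_{3J}|g_i|$ and let $i\in J$. Cut each outer third of $3J$ into $2r$ equal parts. In every second part, starting from the outermost, choose an integer at which $|g|\le4rA$. Together with $i$ we obtain $2r+1$ nodes, with mutual distances between $\ell/(2r)$ and $3\ell$.

All $r+1$ consecutive divided differences of order $r$ involve the middle node $i$. If $|g_i|>CA$ with $C$ large, the term containing $g_i$ determines the sign of each, and these signs alternate. By (F1), $\Delta^rg$ would then have $r$ sign changes on $3J$. Hence $\max_J|g|\le CA$, and (F2) bounds the variation. $\square$

Now let $f\in K_s$ and $\theta\in K_{s^\circ}$, where $s$ and $s^\circ$ may differ. Put $e=f-\theta$ and $m=|\Delta^rf|$. The points $x\in[1,n-r]$ with $m_x>0$ are the *knots* of $f$. Call $J$ *regular* if $|J|\ge2r$, $3J\subset(r,n-r]$, and both $s$ and $s^\circ$ are constant on $3J$.

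The next proposition says that wherever the error is complicated, a new knot of definite size can be inserted in $f$ by a small local change.

**Proposition 2.** *If $J$ is regular and $\ell=|J|$, then at least one of the following holds.*

*(i) (Tame)*

$$\max_J|e|+\mathrm{TV}_J(e)\le C\Big(\ell^{-1/2}+\ell^{-1}\sum_{3J}|e_i|\Big). \tag{2.3}$$

*(ii) (Flexible) For each integer $y\in3J$ there is $h$, with $h$ and $\Delta^rh$ supported in $3J$, such that*

$$f+h\in K_s,\qquad \mathrm{TV}(h)\le C\ell^{-1/2},\qquad s\Delta^rh\ge-m+c\,\ell^{1/2-r}\delta_y . \tag{2.4}$$

*Proof.* By symmetry, suppose that $s=1$ on $3J$. Let $\nu$ be the restriction of $\Delta^r(\theta-f)$ to $3J$. We decompose $\nu$ without cancellation, in the manner of Rockafellar [20].

If $\nu$ has at least $r$ sign changes, choose nodes $\mathbf x$ at which it alternates. Subtract the multiple $t\nu^{\mathbf x}$ that has the signs of $\nu$ at these nodes and is as large as possible without reversing a sign. This removes at least one nonzero entry. Repeating the step, we obtain

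$$\nu=\nu_0+\sum_kt_k\nu^{\mathbf x_k},$$

where $\nu_0$ has at most $r-1$ sign changes. The negative parts satisfy

$$\sum_k(t_k\nu^{\mathbf x_k})_-\le m. \tag{2.5}$$

Indeed, if $s^\circ=1$ on $3J$, the left side is at most $\nu_-\le m$. If $s^\circ=-1$, then $\nu\le0$ and the sum is empty.

If $\sum_k|t_k|\le\ell^{-1/2}$, apply Proposition 1(ii) to $g=\theta-f-\sum_kt_kh^{\mathbf x_k}$. Together with Proposition 1(i), this gives (2.3).

Otherwise, scale the $t_k$ down so that $\sum_k|t_k|=\ell^{-1/2}$. This preserves (2.5). Consider one term $t\nu^{\mathbf x}$. Let $L_1,\dots,L_r$ be the Lagrange polynomials for the nodes $x_1,\dots,x_r$, and put

$$\omega=(3\ell)^{1-r}\Big(\delta_y-\sum_{j=1}^rL_j(y)\delta_{x_j}\Big).$$

If $y$ is one of these nodes, then $\omega=0$. Otherwise $\omega=\alpha\nu^{\mathbf x'}$, where $\mathbf x'$ consists of $y,x_1,\dots,x_r$. Comparing the entries at $y$ gives

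$$|\alpha|=(3\ell)^{1-r}\,\frac{\prod_{j\ge1}|y-x_j|}{\operatorname{diam}\mathbf x'}\le1 .$$

We also have

$$(3\ell)^{1-r}|L_j(y)|\le\frac{x_j-x_0}{\prod_{0\le k\le r,\,k\ne j}|x_j-x_k|}\le|\nu^{\mathbf x}_{x_j}| .$$

It follows that

$$\tfrac12t\nu^{\mathbf x}+\tfrac12|t|\omega\ \ge\ -(t\nu^{\mathbf x})_-+\tfrac12|t|(3\ell)^{1-r}\delta_y .$$

By Proposition 1(i), the left side is the $r$th difference of a sequence supported in $3J$ with variation at most $4r|t|$. Let $h$ be the sum of these sequences over $k$. Then (2.5) gives the inequalities in (2.4). Since $h$ vanishes at the $2r$ end coordinates, $f+h\in K_s$. $\square$

## 3. Improving on least squares

By scaling, we take $\sigma=1$. In Sections 3.1 and 3.2 we fix one cone $K=K_s$ and write $P_K$ for the projection onto it.

### 3.1. The gain from a hinge

We begin with a single normal mean. The following result is a relative of the improvement in [23]. We need one correction that works for a whole family of estimators and for every real mean.

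**Proposition 3.** *Let $a>0$, $B\ge1$ and $b=B+3$. There are $\kappa>0$ and a bounded function $\psi$ vanishing outside $[-b,b]$, depending only on $a$ and $B$, with the following property. Let $\gamma$ be nondecreasing and 1-Lipschitz, with $\gamma=0$ on $(-\infty,-B]$ and $\gamma(B)\ge a$. Then, for every $\mu\in\mathbb R$ and $u\sim N(\mu,1)$,*

$$E[\psi(u)(\gamma(u)-\mu)]\ge\kappa\,P(|u|\le b).$$

*Proof.* Let $\phi$ be the standard normal density and let $\rho(\mu)=P(|u|\le b)$. Integrating over $B+2\le|u|\le B+3$ shows that

$$\rho(\mu)\ge c_B\exp\{-\mu^2/2+(B+2)|\mu|\}.$$

Hence $k_t(\mu)=\mu\phi(t-\mu)/\rho(\mu)$ belongs to $C_0(\mathbb R)$ for $|t|<B+2$. For every finite signed measure $\nu$, the function $t\mapsto\int k_t\,d\nu$ is holomorphic in the strip $|\operatorname{Re}t|<B+2$. If it vanishes on $[-B-1,-B]$, it therefore vanishes on $[B,B+1]$.

By the Hahn–Banach theorem, $\int_B^{B+1}k_t\,dt$ is thus a uniform limit of functions $\int\chi(t)k_t\,dt$, with $\chi$ bounded and supported in $[-B-1,-B]$. So for any $\epsilon>0$ we can choose $\psi_1=1_{[B,B+1]}-\chi$ with $|\mu E\psi_1(u)|\le\epsilon\rho(\mu)$ for all $\mu$. Since $\chi\gamma=0$,

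$$E[\psi_1(u)(\gamma(u)-\mu)]\ge aP(B\le u\le B+1)-\epsilon\rho(\mu). \tag{3.1}$$

Next let $\psi_2(u)=-u1\{|u|\le b\}$. Since $0\le\gamma\le2b$ on $[-b,b]$,

$$\frac{E[\psi_2(u)(\gamma(u)-\mu)]}{\rho(\mu)}\ge\mu\,E(u\mid |u|\le b)-2b^2 .$$

The right side is always at least $-2b^2$, and it is at least 1 when $|\mu|$ exceeds some $\mu_0=\mu_0(b)$.

Choose $\beta>0$ so that $aP(B\le u\le B+1)\ge(2b^2+1)\beta\rho(\mu)$ for $|\mu|\le\mu_0$. Take $\epsilon=\beta/2$ in (3.1). Then $\psi=\psi_1+\beta\psi_2$ has the required property with $\kappa=\beta/2$. $\square$

We apply this along a system of local directions. The *dyadic intervals* are $(jn2^{-k},(j+1)n2^{-k}]$ with $0\le j<2^k$. Let $\mathcal I$ consist of those dyadic $I$ for which $|I|\ge4r$ and $s$ is constant on $I\cap[1,n-r]$.

Fix a smooth function $\Phi\ge0$, supported in $(0,3/4)$ and equal to 1 on $[1/4,1/2]$. For $I\in\mathcal I$ define a unit vector $w_I$ by

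$$\langle w_I,f\rangle=\alpha_I\sum_x\Phi\Big(\frac{x-\inf I}{|I|}\Big)s_x\Delta^rf_x,\qquad\alpha_I>0. \tag{3.2}$$

Thus $\langle w_I,f\rangle\ge0$ on $K$, with equality if $f$ has no knot in $I$.

Summation by parts shows that $w_I$ is supported in $I$, has sum zero, and satisfies $|w_I|\le C\alpha_I|I|^{-r}$. Hence $\alpha_I\ge c|I|^{r-1/2}$. Taking $f=g^y$ in (3.2), at an integer $y$ where the weight is 1, gives $\alpha_I\le C|I|^{r-1/2}$. Therefore

$$|w_I|\le C|I|^{-1/2},\qquad|\Delta w_I|\le C|I|^{-3/2}. \tag{3.3}$$

For $I\subset I'$ this gives $|\langle w_I,w_{I'}\rangle|\le C(|I|/|I'|)^{3/2}$, and disjoint intervals give orthogonal vectors. Hence $\sum_{I'}|\langle w_I,w_{I'}\rangle|\,|I'|^{1/2}\le C|I|^{1/2}$. By Schur's test, for all real $t_I$,

$$\Big\|\sum_It_Iw_I\Big\|^2\le C_w\sum_It_I^2,\qquad C_w=C_w(r). \tag{3.4}$$

**Algorithm 1.** (*Correction on one cone*)

Let $a$ and $B$ be the constants of Proposition 5 below. Take $\psi$ and $\kappa$ from Proposition 3, and let $\eta=\kappa/(C_w\|\psi\|_\infty^2)$.

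1. For $I\in\mathcal I$, put $u_I=\langle w_I,Y\rangle$ and $\gamma_I(u)=\langle w_I,P_K(Y+(u-u_I)w_I)\rangle$.
2. Call $I$ a *hinge* if $\gamma_I(-B)=0$ and $\gamma_I(B)\ge a$.
3. Return $\tilde\theta_K(Y)=P_KY-\eta\sum_{I\text{ a hinge}}\psi(u_I)w_I$.

The algorithm needs $O(n)$ least squares fits. Let $H$ be the number of hinges with $|u_I|\le B$.

**Proposition 4.** *For every $\theta\in\mathbb R^n$,*

$$R(\tilde\theta_K,\theta)\le R(P_KY,\theta)-\eta\kappa\,EH.$$

*Proof.* The function $\gamma_I$ is nonnegative, nondecreasing and 1-Lipschitz. It depends only on $Y-u_Iw_I$, which is independent of $u_I\sim N(\mu_I,1)$, where $\mu_I=\langle w_I,\theta\rangle$. Also $\langle w_I,P_KY-\theta\rangle=\gamma_I(u_I)-\mu_I$.

Let $H'\ge H$ count the hinges with $|u_I|\le b$, and expand $\|\tilde\theta_K-\theta\|^2$. Apply Proposition 3 to each cross term, conditionally on $Y-u_Iw_I$, and apply (3.4) to the quadratic term. This gives

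$$R(\tilde\theta_K,\theta)-R(P_KY,\theta)\le(-2\eta\kappa+\eta^2C_w\|\psi\|_\infty^2)\,EH'=-\eta\kappa\,EH'.\qquad\square$$

### 3.2. The number of hinges

Put $f=P_KY$, $e=f-\theta$, $R=E\|e\|^2$ and $D=E\langle Z,e\rangle$. The quantity $D$ is the degrees of freedom of the fit. In the next proposition $\theta$ need not belong to $K$.

**Proposition 5.** *There are $a>0$, $B\ge1$ and $c_1>0$, depending only on $r$ and $q$, such that for every $\theta\in S$,*

$$EH\ge c_1(D-R/5)-C\{\log n+V(\theta)\}. \tag{3.5}$$

*If $S=K$ is the $r$-convex class, then*

$$EH\ge c_1(D-R/5+\log n)-C\{1+V(\theta)\}. \tag{3.6}$$

*Proof.* Choose $s^\circ\in\Sigma$ with $\theta\in K_{s^\circ}$.

*Step 1: the number of knots.* We follow the idea of Meyer and Woodroofe [18]. Let $f$ have $k$ knots. Consider the vectors $h$ that vanish at the $2r$ end coordinates and for which $\Delta^rh$ vanishes off the knots. They form a space of dimension at least $k-r$.

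For small $h$ in this space we have $f\pm h\in K$, and hence $P_K(Y+h)=f+h$. The Jacobian of $P_K$ exists almost everywhere and has a nonnegative quadratic form, so its trace is at least $\max(k-r,0)$. By Stein's identity, $D$ is the expected trace. Thus

$$D\ge0,\qquad Ek\le D+r. \tag{3.7}$$

*Step 2: a random partition.* Start from $(0,n]$. Bisect an interval $J$ whenever $|J|\ge2r$ and $J$ is either not regular or not tame. This ends in a partition $\mathcal P$ with $p$ cells, each of length at least $r$.

Every cell satisfies (2.3), with a larger constant if its length is below $2r$. Every cell has a parent, because $(0,n]$ is not regular. By Proposition 2, a regular parent is flexible.

For $z\in\mathbb R^n$ define

$$A_J(z)=|J|^{-1/2}\sum_{7J}|z_i|,\qquad\zeta_J(z)=|J|^{-1/2}\max_{L\subset7J}\Big|\sum_Lz_i\Big|,$$

where $L$ ranges over intervals. Let $z^*$ be the uncentered Hardy–Littlewood maximal function of $z$. Then $A_J(z)^2\le C\sum_J(z_i^*)^2$. The maximal inequality in $\ell^2$ gives, for every dyadic partition with cells of length at least 1,

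$$\sum_J\zeta_J(z)^2\le\sum_JA_J(z)^2\le C\|z\|^2. \tag{3.8}$$

For a fixed such partition with $j$ cells, $N(z)=(\sum_J\zeta_J(z)^2)^{1/2}$ is therefore a $C$-Lipschitz seminorm. Doob's inequality gives $EN(Z)^2\le Cj$. By Gaussian concentration,

$$P\{N(Z)>C\sqrt j+t\}\le8^{-j}e^{-ct^2},\qquad t\ge0.$$

There are at most $4^j$ dyadic partitions with $j$ cells. A union bound over all of them and all $j$ shows that our random partition satisfies

$$E\sum_{J\in\mathcal P}\zeta_J(Z)^2\le C\,Ep. \tag{3.9}$$

Summation by parts on each cell, together with (2.3), gives

$$\langle Z,e\rangle\le C\sum_{J\in\mathcal P}\zeta_J(Z)\{1+A_J(e)\}.$$

By (3.8), (3.9) and the Cauchy–Schwarz inequality, there is $C_1=C_1(r)\ge1$ with

$$D\le C_1Ep+R/20. \tag{3.10}$$

*Step 3: good cells contain hinges.* Let $Q$ be a power of two and let $T\ge1$; both are chosen in Step 4. Call a cell $J$ *good* if

- (a) its parent is regular;
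- (b) it contains fewer than $Q$ knots;
- (c) $\zeta_J(Z)+A_J(e)\le T$;
- (d) $|J|\ge4rQ$.

Cut a good cell into $Q$ equal intervals. One of them, say $I$, contains no knot, and $I\in\mathcal I$. Then $\langle w_I,f\rangle=0$, while $\langle w_I,\cdot\rangle\ge0$ on $K$. So $-w_I$ is an outward normal to $K$ at $f$, and $P_K(Y-tw_I)=f$ for all $t\ge0$. Consequently

$$\gamma_I(u)=0\qquad\text{for }u\le u_I. \tag{3.11}$$

Since $Y-f=Z-e$, we also get from (3.3) and (c) that

$$|u_I|=|\langle w_I,Z-e\rangle|\le C\sqrt Q\,T. \tag{3.12}$$

Apply (2.4) to the parent of $J$, at an integer $y\in I$ where the weight in (3.2) is 1. The resulting $h$ is supported in $7J$. Since $m=0$ on $I$,

$$\langle w_I,h\rangle\ge cQ^{1/2-r}=:2a,\qquad\|h\|^2\le C,\qquad|\langle Y-f,h\rangle|\le CT.$$

For $U>0$ let $f'=P_K(Y+Uw_I)$. Use first the optimality of $f'$ against $f+h$, and then the optimality of $f$ against $f'$:

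$$\begin{aligned}2U\langle w_I,f'-f-h\rangle&\ge\|Y-f'\|^2-\|Y-f-h\|^2\\&\ge2\langle Y-f,h\rangle-\|h\|^2\ \ge\ -CT.\end{aligned}$$

For $U=CT/a$ we obtain $\gamma_I(u_I+U)=\langle w_I,f'\rangle\ge a$. Set $B=1+C\sqrt Q\,T+U$. By (3.11) and (3.12), $I$ is a hinge with $|u_I|\le B$. Different cells give different intervals $I$, so $H$ is at least the number of good cells.

*Step 4: there are many good cells.* Let $p_0$ be the number of cells that violate (a). At each scale of length at least $2r$, at most $C$ dyadic intervals are not regular. Hence $p_0\le C\log n$.

At most $k/Q$ cells violate (b). By (3.8) and (3.9), the expected number that violate (c) is at most $C(Ep+R)/T^2$.

Suppose $J$ satisfies (a) and violates (d). Sum the last inequality of (2.4) over the triple of its parent. Since $\Delta^rh$ has sum zero, we get $\sum_{7J}m_x\ge c_Q$. Each $x$ belongs to $7J$ for at most $C_Q$ such cells. The sequence $\Delta^{r-1}f$ has at most $q+1$ monotone pieces, so

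$$\sum_xm_x\le CV(f)\le C\{V(\theta)+\|e\|\}.$$

There are therefore at most $C_Q\{V(\theta)+\|e\|\}$ such cells.

Combining these counts with (3.7),

$$EH\ge Ep-Ep_0-\frac{D+r}Q-\frac{C(Ep+R)}{T^2}-C_Q\{V(\theta)+\sqrt R\}.$$

Choose $Q\ge4C_1$, and choose $T$ so that $C/T^2\le1/(80C_1)$. Bound $C_Q\sqrt R$ by $R/(80C_1)$ plus a constant, and apply (3.10) to one half of $Ep$. The result is

$$EH\ge\tfrac14Ep-Ep_0+\frac{D-R/5}{4C_1}-C\{1+V(\theta)\}. \tag{3.13}$$

This proves (3.5) with $c_1=1/(4C_1)$.

*Step 5: the $r$-convex class.* Here a parent $J'$ fails to be regular only if $3J'$ reaches an end of $(0,n]$. Let $\ell=|J'|$ and let $y\in J'$ be an integer with $y\le n-r$. If $3J'$ reaches the right end, take $h_i=\ell^{1/2-r}g_i^y$ for $1\le i\le n$. Otherwise take

$$h_i=\ell^{1/2-r}\Big\{g_i^y-\binom{i-y-1}{r-1}\Big\},$$

with the binomial coefficient read as a polynomial in $i$.

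In both cases $h$ is supported in $3J'$, $\mathrm{TV}(h)\le C\ell^{-1/2}$, and $\Delta^rh=\ell^{1/2-r}\delta_y$ on $[1,n-r]$. There are no end conditions, so (2.4) holds. Thus Step 3 does not need condition (a).

At most $C_Q$ cells violate both (a) and (d), so (3.13) holds without the term $Ep_0$. Finally, the leftmost interval is bisected at every scale down to $2r$, so $p\ge\log_2(n/2r)$. This proves (3.6). $\square$

*Proof of Theorem 1(ii).* Let $\tilde\theta=P_K\tilde\theta_K$. For $\theta\in K$ the projection does not increase the loss, so Proposition 4 gives $R(\tilde\theta,\theta)\le R-\eta\kappa EH\le R$. We also have $\|e\|^2\le\langle Z,e\rangle$, so $D\ge R$. By (3.6),

$$R(\tilde\theta,\theta)\le(1-c)R-c\log n+C\{1+V(\theta)\}.$$

This implies (2.1) for this class, and it implies (2.2) after decreasing $c$. $\square$

### 3.3. Unknown turning points

For a general shape class we must also choose the cone. We use the Gaussian sample splitting device familiar from aggregation [19].

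**Algorithm 2.** (*Correction for a general shape*)

Let $\delta\in(0,1)$ be a small constant, fixed in the proof below. Put $\tau=1+\delta^2$ and $v=(\tau^2-1)^{1/2}$.

1. Generate an independent standard normal vector $Z'$. Put $Y'=Y+vZ'$ and $Y''=Y-Z'/v$.
2. For every $s\in\Sigma$, compute $T_s=\tau\,\tilde\theta_{K_s}(Y'/\tau)$ by Algorithm 1.
3. Choose $\tilde s$ to minimize $\|Y''-T_s\|$.
4. Return $\tilde\theta=E(T_{\tilde s}\mid Y)$.

The vectors $Y'$ and $Y''$ are independent. Both have mean $\theta$, and their noise levels are $\tau$ and $\tau/v$.

*Proof of Theorem 1(i).* Fix $\theta\in S$ and put $\Lambda=\log n+V(\theta)$. Write

$$e_s(t)=P_{K_s}(\theta+tZ)-\theta,\qquad R_s(t)=E\|e_s(t)\|^2,\qquad D_s(t)=E\langle tZ,e_s(t)\rangle,$$

and omit the argument when $t=1$.

*Step 1: a fixed cone that represents the LSE.* Let $\lambda=C_\delta\sqrt{\log n}$, and define

$$G_s=\sup\{2\langle Z,g-\theta\rangle-\|g-\theta\|^2:\ g\in K_s,\ \|g-\theta\|\le R_s^{1/2}+\lambda\}.$$

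This is a $2(R_s^{1/2}+\lambda)$-Lipschitz function of $Z$. Removing the norm constraint shows that $EG_s\le2D_s-R_s$. The variable $\|e_s\|$ is 1-Lipschitz, so its mean is within 1 of $R_s^{1/2}$.

Since $|\Sigma|\le2n^q$, Gaussian concentration shows that for large $C_\delta$, with probability at least $1-\delta$, all $s\in\Sigma$ satisfy

$$\big|\,\|e_s\|-R_s^{1/2}\big|\le\lambda,\qquad G_s\le2D_s-R_s+2\lambda(R_s^{1/2}+\lambda).$$

The LSE equals $P_{K_{\hat s}}Y$ for some $\hat s$, and it fits $Y$ at least as well as $\theta$ does. On the event above we therefore have $G_{\hat s}\ge0$. Using $2\lambda R_s^{1/2}\le R_s/3+3\lambda^2$, we see that $\hat s$ then belongs to the nonrandom set

$$\Sigma_0=\{s\in\Sigma:\ R_s\le3D_s+8\lambda^2\}.$$

From now on, let $s$ minimize $R_s$ over $\Sigma_0$. With probability at least $1-\delta$ we have $\|\hat\theta-\theta\|\ge R_s^{1/2}-\lambda$. Hence

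$$R_s\le\frac{1+\delta}{1-\delta}\,R(\hat\theta,\theta)+C_\delta\log n,\qquad D_s\ge\tfrac13R_s-C_\delta\log n. \tag{3.14}$$

*Step 2: the effect of the added noise.* A projection onto a convex set satisfies $\|Px-Py\|^2\le\langle x-y,Px-Py\rangle$. Thus

$$0\le E\|e_s(\tau)-e_s\|^2\le\delta^2\{D_s(\tau)/\tau-D_s\}.$$

Since $D_s\ge0$, it follows that

$$D_s(\tau)\ge D_s,\qquad R_s(\tau)\le(1+\delta)R_s+2\delta D_s(\tau).$$

Apply Propositions 4 and 5 to $Y'/\tau$. For some $c_0\in(0,1]$ depending only on $r$ and $q$,

$$R(T_s,\theta)\le(1+c_0/5)R_s(\tau)-c_0D_s(\tau)+C\Lambda .$$

If $4\delta<c_0$, the last two displays and (3.14) give

$$R(T_s,\theta)\le\Big\{(1+c_0/5)(1+\delta)-\frac{c_0-4\delta}3\Big\}R_s+C_\delta\Lambda. \tag{3.15}$$

*Step 3: selection.* Condition on $Y'$, and let

$$\xi=\max_{s'\in\Sigma}\frac{\langle Y''-\theta,\,T_{s'}-T_s\rangle}{\|T_{s'}-T_s\|},$$

with $0/0=0$. This is a nonnegative maximum of at most $2n^q$ centered normal variables of variance at most $\tau^2/v^2$. Hence $E\xi^2\le C_\delta\log n$. The definition of $\tilde s$ gives

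$$\|T_{\tilde s}-\theta\|^2-\|T_s-\theta\|^2\le2\xi\,(\|T_{\tilde s}-\theta\|+\|T_s-\theta\|).$$

So $\|T_{\tilde s}-\theta\|\le\|T_s-\theta\|+2\xi$. By Jensen's inequality,

$$R(\tilde\theta,\theta)\le(1+\delta)R(T_s,\theta)+C_\delta\log n. \tag{3.16}$$

Combine (3.14), (3.15) and (3.16). As $\delta\to0$, the coefficient of $R(\hat\theta,\theta)$ tends to $1-2c_0/15$. A sufficiently small $\delta$, depending only on $r$ and $q$, gives (2.1). $\square$

## 4. Bayesian inference with Bernstein priors

Let $S_j\subset\mathbb R^j$, $j>2r$, be shape classes with common $r$ and $q$, such as those given by one row of the table. For $M>0$ put

$$\mathcal B_M=\bigcup_{N\ge2r}\{N\}\times\big(S_{N+1}\cap[-M,M]^{N+1}\big).$$

Let $\mathcal F_M$ consist of the continuous functions $F:[0,1]\to[-M,M]$ with $(F(i/N))_{i=0}^N\in S_{N+1}$ for all $N\ge2r$.

In each example, $\mathcal F_M$ contains all continuous functions of the stated shape that are bounded by $M$. In these examples, Descartes' rule of signs also shows that $F_b$ has the stated shape when $(N,b)\in\mathcal B_M$, as in [5, Proposition 1].

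For a prior $\pi$, let $\bar\theta_\pi$ be the posterior mean of the regression function at the design points.

**Theorem 2.** *Let $\pi_0$ be any prior on $\mathcal B_M$. For every $n>2r$ and $\sigma>0$ there is a prior $\pi$ on $\mathcal B_M$, with $\pi\ge\epsilon\pi_0$ for some $\epsilon>0$, such that*

$$R(\bar\theta_\pi,\theta)\le(1-c)R(\hat\theta,\theta)+C(\sigma^2\log n+\sigma M)$$

*for all $F\in\mathcal F_M$, where $\theta=(F(X_i))_{i=1}^n$. For the $r$-convex class, the last term can be omitted when $1+M/\sigma\le c\log n$.*

Since $\pi_0$ is arbitrary, $\pi$ can have full support in $\mathcal B_M$.

*Proof.* We use the least favorable prior argument of Wald [24]. Let $\Theta$ be the closure of the set of design vectors of functions in $\mathcal F_M$. It is a compact subset of $S_n\cap[-M,M]^n$.

Truncate the coordinates of the estimator in Theorem 1 to $[-M,M]$, and let $\beta(\theta)$ be the resulting risk. It is continuous, and on $\Theta$ it obeys the bounds of Theorem 1 with $V(\theta)\le2M$.

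For a probability measure $\mu$ on the cube $[-M,M]^n$, the posterior mean $\bar\theta_\mu(y)$ is bounded and, for each $y$, weakly continuous in $\mu$. By dominated convergence, $R(\bar\theta_\mu,\theta)$ is jointly continuous in $(\mu,\theta)$. So the functional

$$\Gamma(\mu)=\int\{R(\bar\theta_\mu,\theta)-\beta(\theta)\}\,d\mu(\theta)$$

has a maximizer $\mu^*$ among probability measures on $\Theta$. The posterior mean minimizes the average risk, so $\Gamma\le0$.

Fix $\theta\in\Theta$, and let $\mu_t$ be the mixture of $\mu^*$ and the point mass at $\theta$ with weights $1-t$ and $t$. The same minimizing property gives

$$\Gamma(\mu^*)\ge\Gamma(\mu_t)\ge(1-t)\Gamma(\mu^*)+t\{R(\bar\theta_{\mu_t},\theta)-\beta(\theta)\}.$$

Thus $R(\bar\theta_{\mu_t},\theta)-\beta(\theta)\le\Gamma(\mu^*)\le0$. Letting $t\to0$ shows that $R(\bar\theta_{\mu^*},\cdot)\le\beta$ on $\Theta$.

Approximate $\mu^*$ weakly by a measure on the design vectors of finitely many $F\in\mathcal F_M$. Replace each $F$ by its Bernstein polynomial with coefficients $F(i/N)$. These coefficients are allowed by $\mathcal B_M$, and the polynomial tends uniformly to $F$ as $N\to\infty$. Finally, mix in $\pi_0$ with a small weight $\epsilon$.

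The resulting priors induce measures on the cube that are arbitrarily close to $\mu^*$. By joint continuity and compactness, their risks exceed $\beta$ by an arbitrarily small amount, uniformly on $\Theta$. This excess is absorbed by increasing $C$. In the $r$-convex case it can instead be absorbed by decreasing $c$, because $R(\hat\theta,\cdot)$ is continuous and positive on $\Theta$. $\square$

**Remarks.** Theorem 1 has two further consequences. Fix $\sigma$ and $M$.

(1) *Minimaxity.* Let $\Theta_n\subset S_n\cap[-M,M]^n$ be any sets with $\sup_{\Theta_n}R(\hat\theta,\theta)/\log n\to\infty$. Taking suprema in (2.1) gives

$$\limsup_{n\to\infty}\ \frac{\inf_T\sup_{\Theta_n}R(T,\theta)}{\sup_{\Theta_n}R(\hat\theta,\theta)}\le1-c,$$

where $T$ ranges over all estimators. So the LSE is not asymptotically minimax over the bounded functions of any shape in the table. The same is true over shrinking neighborhoods that satisfy the growth condition.

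(2) *No prior merges with least squares.* For every prior $\mu$ on $S_n\cap[-M,M]^n$, the orthogonality of conditional expectation and (2.1) give

$$\begin{aligned}\int E_\theta\|\hat\theta-\bar\theta_\mu\|^2d\mu&=\int\{R(\hat\theta,\theta)-R(\bar\theta_\mu,\theta)\}\,d\mu\\&\ge c\int R(\hat\theta,\theta)\,d\mu-C(\sigma^2\log n+\sigma M).\end{aligned}$$

In regular parametric models, Bayes and maximum likelihood estimators agree to first order. Here they differ to first order for every sequence of priors under which the average risk of the LSE grows faster than $\log n$.

## 5. Discussion

Under any of the restrictions considered here, a Bernstein posterior mean can be more efficient than least squares with no smoothness assumption. The usual gain from smoothness can be kept as well. Add up to $n$ linear smoothers $A_jY'$ to the candidates in Algorithm 2. Their risks are at most $\tau^2R(A_jY,\theta)$. For small $\delta$, the argument for (3.16) then shows that one estimator satisfies both (2.1) and

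$$R(\tilde\theta,\theta)\le2\min_jR(A_jY,\theta)+C\sigma^2\log n.$$

The proof of Theorem 2 transfers both bounds to a single Bernstein prior.

The results have limits. We have not evaluated $c$, and the value supplied by the proof is likely to be very small. The prior in Theorem 2 depends on $n$, $\sigma$ and $M$ and comes from an existence argument; we make no claim about the particular priors simulated in [5]. When $S$ is not convex, the improved estimate need not itself lie in $S$. We have assumed normal errors with known variance and an equally spaced design, although the spacing plays no role in Theorem 1 when $r=1$.

It remains to find the best value of $c$, and a simple prior that approaches it. Propositions 3 and 4 use only convexity, the nonnegativity of $\langle w_I,\cdot\rangle$ on $K$, and inequality (3.4). They may therefore be useful with several covariates, where a new way of counting hinges would be needed.
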